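# On Keeping a Technology Nearly Optimal with Few Revisions

Claude

*Autonomous unpublished manuscript*

An enterprise obtains $n$ commodities under constant returns, with no joint production, no free goods, and given purchase prices. Its coefficients keep changing. We ask how often the departments must revise their decisions if every unit cost is to stay within a factor $e^{\varepsilon}$ of the minimum. Let $V$ be the total logarithmic fall in minimum costs plus the total logarithmic rise in the costs of the technology in use, summed over commodities.

A center that knows the current data can manage with $O(V\log n/\varepsilon)$ changes of technique. This order is best possible, even with perfect foresight. Deterministic rules that switch when a department's own saving passes a preset threshold can be forced to make $Vn/2\varepsilon$ changes. With $O(V\log^4 n/\varepsilon)$ price changes, the center can also maintain transfer prices that cover every department's costs and lie within a factor $e^{2\varepsilon}$ of the minimum costs. The upper bounds do not depend on the number of activities, the number of dates, or how roundabout production is. When all changes are favorable and their total size has a known bound, public random numbers give a decentralized way of tracking the prices of successive approximations with few revisions.

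## 1. The Basic Model

We follow the production system of Weitzman [11] through time. There are $n\ge2$ commodities, each supplied by one department. A department has finitely many activities. Activity $a$ supplies one unit for a direct cost $c_a\ge0$ and a non-negative row vector $P_a$ of inputs, amortization included.

A *technology* $(c,P)$ selects one activity per department, with row $i$ belonging to department $i$. It is *productive* if $P^k\to0$. In that case we write
$$G=(I-P)^{-1}\ge0,\qquad v=Gc,$$
and call $v$ its *cost vector*. Prices and costs are columns. Inequalities, minima and the product $\circ$ are taken component by component, and $x^+=\max(x,0)$.

We make the two assumptions of [11]. Some technology is productive. There are no free goods: for every technology and every $i$, some $(P^kc)_i$ is positive. We use two known consequences.

**(A)** If $w\ge0$ and $w\ge c+Pw$, then $(c,P)$ is productive and $0<v\le w$. (Productivity is Lemma 2 of [11]. The bound follows by iterating the inequality.)

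**(B)** Some productive technology has a cost vector $\pi$ no greater than that of any other. Moreover $\pi_i=\min_a(c_a+P_a\pi)$, the minimum being over the activities of department $i$. Activity iteration, in which departments repeatedly adopt activities that are cheaper at current costs, reaches such a technology from any productive start. (Theorems 1–4 of [11].)

Fix $0<\varepsilon\le1$. A productive technology is *$\varepsilon$-optimal* if $v\le e^\varepsilon\pi$. It then meets every final demand at a cost within the factor $e^\varepsilon$ of the minimum.

The data change at dates $t=1,2,\dots$, and the two assumptions hold at each date.

- At a *favorable* date, any coefficients of $c_a$ and $P_a$ may fall, and new activities may appear.
- At an *adverse* date, any coefficients may rise.

A change in both directions is treated as two dates, with the assumptions required of the intermediate system too. No probabilistic law is imposed.

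The *movement* of a favorable date is $\sum_i\ln(\pi_i(t-1)/\pi_i(t))$. The movement of an adverse date is $\sum_i\ln(v_i'/v_i)$, where $v$ and $v'$ are the costs, before and after the change, of the technology then in use. If that technology ceases to be productive, the movement is infinite and our rules start afresh. Let $V$ be the total movement up to the date under consideration.

The adverse part of $V$ depends on the technology in use, and it cannot be replaced by the movement of $\pi$. A department whose two suppliers take turns tripling their prices must keep switching, although its minimum cost never moves.

A *switch* is one department changing its activity at one date. Except in Section 5, we start from an optimal technology. The problem is to remain $\varepsilon$-optimal with few switches.

The question arises in Section 5.4 of [11]. Weitzman suggests there that, amid continual innovation, department heads would show a "damped response" and adopt only substantial savings. He does not estimate what this costs or how many switches it avoids. The difficulty is that neglected savings add up along a supply chain.¹ We show that damping by a department's own saving can be very wasteful, and we find the best attainable order of damping. We then damp prices as well.

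> ¹ For prices, the cumulation of small rigidities along a chain is studied by Blanchard [2]. Ferrari and Ghassibe [5] show that input-output links amplify the losses from menu costs when firms choose their own adjustments. We instead design the adjustment rule. Musavi et al. [10] schedule updates of a whole policy in a changing Markov decision process and bound the regret. Work on dynamic shortest paths, such as [4], concerns running time. I know of no earlier bound on the number of individual revisions in a general production system that is independent of the length of its supply chains.

## 2. Damping by Thresholds

A *threshold rule* works as follows. Before each date it fixes numbers $\tau_i\ge0$, as deterministic functions of the entire past. After the date's changes, department $i$ adopts its cheapest activity at the current costs $v$ if and only if
$$\ln v_i-\ln\min_a(c_a+P_av)>\tau_i.$$
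This is repeated until nobody moves.

**Theorem 1.** *If a threshold rule keeps the technology $\varepsilon$-optimal in every environment, then there are arbitrarily long sequences of favorable dates on which it makes $nV/2\varepsilon$ switches.*

*Proof.* At first every commodity is purchased at price one. Suppose that after some dates all activities are still purchases, each department uses its cheapest one, and the costs are $v$. Let $\tau$ be the next thresholds.

Consider the following possible next date. Department 1 receives an offer at price $e^{-\tau_1}v_1$. Each department $i>1$ learns to make its commodity from $e^{-\tau_i}v_i/v_{i-1}$ units of commodity $i-1$. No saving exceeds its threshold, so nobody switches. Yet $\pi_n\le v_n\exp(-\sum_i\tau_i)$. Hence $\sum_i\tau_i\le\varepsilon$.

In the actual next date, choose $i$ with $\tau_i\le\varepsilon/n$ and offer that department the price $e^{-2\varepsilon/n}v_i$. It switches, the movement is $2\varepsilon/n$, and the situation described at the outset recurs. ∎

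## 3. Damping by Reviews

A better rule compares each commodity's total cost with its minimum cost, and lets a suitably chosen group of departments move together.

For a productive technology, put $Q_{ik}=P_{ik}v_k/v_i$. Row $i$ of $Q$ sums to $1-c_i/v_i\le1$, and $Q^k\to0$. Thus $Q$ defines a Markov chain, which follows a dollar of cost from customer to supplier until it is spent outside the enterprise.

For a set $S$ of departments, let $h_i(S)$ be the probability that the chain started at $i$ is ever in $S$. This is the share of the cost of $i$ that passes through $S$. Put
$$M(S)=\sum_ih_i(S),\qquad\text{so that}\quad |S|\le M(S)\le n.$$
We have $h=1$ on $S$, $h=Qh$ off $S$, and $h\ge Qh$ everywhere. Any $r\ge0$ with $r\ge Qr$ and $r\ge1$ on $S$ satisfies $r\ge h$.

Let $L=\lceil\log_2n\rceil$, $\delta=\varepsilon/L$, and $g_i=\ln(v_i/\pi_i)$. Whenever some $g_i$ exceeds $\varepsilon$, the center holds a *review*.

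1. Put $S_j=\{i:g_i>j\delta\}$ for $j=0,\dots,L$. Choose $j<L$ with $M(S_j)\le2M(S_{j+1})$.
2. Let $S=S_j$. Run activity iteration to its end in the subsystem in which departments outside $S$ have only their present activities.

A suitable $j$ exists, since otherwise $M(S_0)>2^LM(S_L)\ge n$.² Reviews are repeated until the technology is $\varepsilon$-optimal. They are carried out on paper, and only the final result is installed.

**Lemma 1.** *A review yields a productive technology with costs $v'\le v$, and*
$$\gamma:=\sum_i\ln\frac{v_i}{v_i'}\ \ge\ \frac{\varepsilon}{4L}\,M(S).\tag{1}$$

*Proof.* Put $w=\min(v,e^{j\delta}\pi)$. Give the departments of $S$ their optimal activities, and let the others keep their present ones. For $i\in S$, the cost at prices $w$ is at most $e^{j\delta}\pi_i=w_i$. For $i\notin S$, it is at most $v_i=w_i$. By (A), and by (B) applied to the subsystem, $v'\le w\le v$.

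Every old activity is available in the subsystem, so (B) also gives $v'\le c+Pv'$ for the old technology. Hence $r_i=1-v_i'/v_i$ satisfies $r\ge0$ and $r\ge Qr$. On $S_{j+1}$ we have $r_i\ge1-e^{-\delta}\ge\delta/2$. Therefore $r\ge(\delta/2)h(S_{j+1})$, and
$$\gamma\ge\sum_ir_i\ge\frac\delta2M(S_{j+1})\ge\frac\delta4M(S).\qquad∎$$

**Theorem 2.** *In every environment of Section 1, the review rule keeps the technology $\varepsilon$-optimal and makes at most $4\lceil\log_2n\rceil V/\varepsilon$ switches. No review raises the cost of any commodity.*

*Proof.* Define $\gamma$ for a favorable date as in (1), using the costs of the technology in use before and after the date's changes. The sum $\sum_ig_i$ starts at zero and is never negative. It changes as follows.

- An adverse date raises it by at most the date's movement, since $\pi$ does not fall.
- A favorable date changes it by the date's movement minus $\gamma$.
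- A review lowers it by $\gamma$.

Consequently
$$\sum_{\text{reviews and favorable dates}}\gamma\ \le\ V.\tag{2}$$
By (1), each review has $\gamma\ge\varepsilon/4L$, so finitely many occur at any date. Each causes at most $|S|\le M(S)\le4L\gamma/\varepsilon$ switches. ∎

Thus the manager can retain the assurance that activity iteration gives, that a reorganization hurts nobody, while reorganizing rarely. For $n$ unrelated purchases whose prices drift down through new offers, about $V/\varepsilon$ switches are already necessary. Interdependence of any kind adds only the factor $\log n$. The next theorem shows that it can add that much.

**Theorem 3.** *Let $n=2^m-1$ with $m\ge2$. There are environments with only favorable dates, and with $V$ arbitrarily large, in which every sequence of $\varepsilon$-optimal technologies has at least $mV/16\varepsilon$ switches. This holds even if the whole future is known in advance.*

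*Proof.* Arrange the departments in layers $k=1,\dots,m$, with $n_k=2^{m-k}$ in layer $k$. Let $k(i)$ be the layer of $i$. Basket $k$ contains $1/n_k$ unit of each commodity of layer $k$, and basket 0 is purchased at price one. Put $\eta=\varepsilon2^{-m}$.

At date $t$, each department of layer $k$ has activities of vintages $0,\dots,t$. Vintage $u$ requires $\exp(-2^k\eta u)$ units of basket $k-1$. The dates run from 0 to $T$, where $T\ge8n$. The minimum cost in layer $k$ is $\exp(-(2^{k+1}-2)\eta t)$, so
$$V=\sum_kn_k(2^{k+1}-2)\eta T\le2m\varepsilon T.$$

Let $\alpha_i(t)$ be the age of the activity used by $i$ at date $t$. The ratio of actual to minimum cost for basket $k$ equals the ratio for basket $k-1$, multiplied by the average of $\exp(2^k\eta\alpha_i)$ over layer $k$. Layer $m$ has a single department. Jensen's inequality and $\varepsilon$-optimality therefore give
$$\varepsilon\ \ge\ \eta2^{-m}\sum_i4^{k(i)}\alpha_i(t).\tag{3}$$

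If department $i$ switches $z_i$ times, the $T+1$ dates split into $z_i+1$ runs. Within a run the ages are at least $0,1,2,\dots$. The average age is therefore at least $\frac12\bigl(\frac{T+1}{z_i+1}-1\bigr)$.

Average (3) over the dates, and use $\sum_i4^{k(i)}<2^{2m+1}$. With $Z=\sum_iz_i$, the Cauchy–Schwarz inequality and $\sum_i2^{k(i)}=m2^m$ give
$$2\varepsilon\ \ge\ \eta2^{-m-1}T\sum_i\frac{4^{k(i)}}{z_i+1}\ \ge\ \eta2^{-m-1}T\,\frac{(m2^m)^2}{Z+n}=\frac{\varepsilon m^2T}{2(Z+n)}.$$
Thus $Z+n\ge m^2T/4$. Since $n\le T/8$, we get $Z\ge m^2T/8\ge mV/16\varepsilon$. ∎

Theorems 2 and 3 differ by a factor of 64. Foresight can therefore improve the worst case by no more than a constant.

> ² Choosing among nested sets one that is not much larger than the next is the region-growing device of Awerbuch [1]. Activity iteration is the production analogue of Howard's policy iteration [6].

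## 4. Damping Prices

So far the unit costs $v$ have been allowed to change at every date. Suppose now that each department posts a transfer price $w_i$, and that changing it also counts as a revision. We require that no department run at a loss:
$$s:=w-c-Pw\ \ge\ 0.\tag{4}$$
By (A), this condition certifies that the technology is productive and that its true costs are at most $w$. Each department can check its own part of the condition.

Rising costs are the obstacle. A department can leave its price alone only if it has a margin in reserve. But margins compound along supply chains, and one price increase eats into the margins of all customers.

Put $K=2\lceil\log_2n\rceil+2$, so that $K\ge4$.

**Theorem 4.** *In every environment of Section 1, a center that knows the current data can accompany the review rule with posted prices $w$ such that, at every date,*
$$c+Pw\le w\qquad\text{and}\qquad \pi\le v\le w\le e^\varepsilon v\le e^{2\varepsilon}\pi.$$
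*The rule is deterministic, and it changes individual prices at most $50K^4V/\varepsilon$ times in all.*

The proof occupies the rest of this section.

### *1. Profits as reserves*

Consider the final demand consisting of one dollar's worth of each commodity, and the gross outputs it requires. These are the row vectors
$$d=(1/v_1,\dots,1/v_n),\qquad X=dG.$$
The reserve that matters is a department's total profit $X_ks_k$ on this demand. The following lemma, proved in the Appendix, says that every department can be given the same profit without much inflating any price.

**Lemma 2.** *For every productive technology and every $i$, $\ \sum_kG_{ik}/X_k\le(1+\ln n)v_i$.*

Take $\mu=\varepsilon/2K^2$ as the unit of profit, and put $y_k=X_ks_k/\mu$. The *standard prices* are
$$w_i^\circ=v_i+\mu K\sum_kG_{ik}/X_k.$$
At these prices $y_k=K$ for every $k$. Since $1+\ln n\le K/2$, Lemma 2 gives $v\le w^\circ\le e^{\varepsilon/4}v$. We begin at date 0 with $w=w^\circ$.

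For $\ell=1,\dots,K$, let $F_\ell=\sum_k(\ell-y_k)^+$ be the total shortfall of profits below level $\ell$. Define
$$\Psi=\sum_{\ell=1}^KF_\ell,\qquad U=\sum_i\Bigl(\ln\frac{w_i}{v_i}-\frac\varepsilon4\Bigr)^+,\qquad\Theta=2\Psi+\frac{8K}\varepsilon U.$$
Then $\Theta\ge0$, and $\Theta=0$ at date 0.

We can write $\Psi=\sum_k\psi(y_k)$, where $\psi(y)=\sum_{\ell=1}^K(\ell-y)^+$. The function $\psi$ is convex, non-increasing and $K$-Lipschitz. It vanishes for $y\ge K$, and $\psi(0)\le K^2$.

### *2. Raises and cuts*

Two operations change prices while the technology and the data are held fixed.³

*A raise* is called for when $F_1>1$. Choose $\ell<K$ with $F_{\ell+1}\le2F_\ell$. Such a level exists, since otherwise
$$F_K>2^{K-1}F_1\ge F_1+(K-1)n\ge F_K.$$
Here we used $2^{K-1}\ge1+(K-1)n$. Now let the departments repeatedly replace $w_k$ by
$$\max\bigl(w_k,\ c_k+P_kw+\ell\mu/X_k\bigr).$$
The iterates increase. They are bounded by $w+Gb$, where $b_k=(\ell\mu/X_k-s_k)^+$. Their limit $w'$ is the new price vector.

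*A cut* is called for when some $w_i>e^{\varepsilon/2}w_i^\circ$. For $j=0,\dots,K$, put
$$\theta_j=\frac\varepsilon4+\frac{j\varepsilon}{4K},\qquad R_j=\{i:w_i>e^{\theta_j}w_i^\circ\}.$$
Since $R_K$ is non-empty and $n\le2^K$, some $j<K$ has $|R_j|\le2|R_{j+1}|$. Set $w'=\min(w,e^{\theta_j}w^\circ)$.

**Lemma 3.** *A raise or a cut changes at least one price, and lowers $\Theta$ by at least the number of prices it changes.*

*Proof.* Consider a raise, and let $R=\{k:w_k'>w_k\}$. This set is non-empty because $F_\ell>0$. On $R$ we have $y_k'=\ell$, and off $R$ we have $\ell\le y_k'\le y_k$. In either case, for any level $m>\ell$,
$$(m-y_k')^+-(m-y_k)^+\le y_k-y_k'.$$
Since $X(I-P)=d$,
$$\mu\sum_k(y_k'-y_k)=\sum_i\frac{w_i'-w_i}{v_i}=:\rho\ge0.$$
Thus $F_m'\le F_m-\rho/\mu$ for $m>\ell$, while $F_m'=0$ for $m\le\ell$.

Each member of $R$ contributes one to $F_{\ell+1}'$. Hence
$$|R|\le F_{\ell+1}'\le F_{\ell+1}\le2F_\ell,$$
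and $\Psi$ falls by at least $F_\ell+\rho/\mu\ge|R|/2+\rho/\mu$. The function $x\mapsto(\ln x-\varepsilon/4)^+$ is 1-Lipschitz, so $U$ rises by at most $\rho$. As $2/\mu\ge8K/\varepsilon$, the assertion follows.

Consider a cut, with $\theta=\theta_j$. For $i\in R_j$,
$$s_i'\ge e^\theta(w_i^\circ-P_iw^\circ)-c_i\ge\mu K/X_i,$$
so $\psi(y_i')=0$. All other margins weakly increase. Hence $\Psi$ does not rise. On $R_j$ we still have $\ln(w_i'/v_i)\ge\varepsilon/4$. Therefore $U$ falls by at least $\varepsilon|R_{j+1}|/4K\ge\varepsilon|R_j|/8K$. ∎

By Lemma 3, after finitely many operations neither is called for. We then say that prices are *settled*. Since $F_1\le1$ forces every $y_k\ge0$, settled prices satisfy
$$s\ge0,\qquad v\le w\le e^{3\varepsilon/4}v.\tag{5}$$

### *3. Disturbances*

We settle prices, on paper, after each date's changes and after each review. It remains to bound how much these events raise $\Theta$. The delicate point is that they alter $X$, and with it every department's profit. Primes denote values just after the event.

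**Lemma 4.** *Suppose $s\ge0$ and both technologies are productive. Let $0\le\underline P\le\min(P,P')$, and put*
$$\underline d=\min(d,d'),\qquad\underline X=\underline d(I-\underline P)^{-1},\qquad\beta=(d-\underline d)v+\underline X(P-\underline P)v.$$
*Suppose that $s_k'\ge0$ on a set $R$, and that $s_k'\ge s_k-b_k$ off $R$, where $b\ge0$. Then*
$$\Psi'-\Psi\le K^2|R|+K^3\beta+\frac{2K^3}{\varepsilon}X'b.$$

*Proof.* The power series for the inverses give $\underline X\le X$ and $\underline X\le X'$. Also
$$X-\underline X=\bigl[(d-\underline d)+\underline X(P-\underline P)\bigr]G,$$
and the bracket is non-negative. Put $\lambda_k=\underline X_k/X_k$. Lemma 2 yields $\sum_k(1-\lambda_k)\le K\beta$.

On $R$ we have $\psi(y_k')\le K^2$. Off $R$, monotonicity and the Lipschitz bound, followed by convexity, give
$$\psi(y_k')\le\psi(\lambda_ky_k)+\frac K\mu X_k'b_k\le\psi(y_k)+(1-\lambda_k)K^2+\frac K\mu X_k'b_k.$$
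Sum over $k$, and use $K/\mu=2K^3/\varepsilon$. ∎

We apply the lemma to the three kinds of event. Each begins with settled prices.

*An adverse date.* Let $\rho$ be its movement. Leave $w$ unchanged, and take $\underline P=P$ and $R=\varnothing$. Then $\beta=\sum_i(1-v_i/v_i')\le\rho$. By (5), the loss of margin is
$$b=(c'-c)+(P'-P)w\le3\bigl[(c'-c)+(P'-P)v\bigr]=3(I-P')(v'-v).$$
Thus $X'b\le3\sum_i(1-v_i/v_i')\le3\rho$. The quantity $U$ does not rise. Hence
$$\Theta'-\Theta\le14K^3\rho/\varepsilon.\tag{6}$$

*A favorable date.* Leave $w$ unchanged, and take $\underline P=P'$, $R=\varnothing$ and $b=0$. Now $\underline d=d$, and
$$\beta=\underline X(P-P')v\le\underline X(I-P')(v-v')=\sum_i(1-v_i'/v_i)\le\gamma.$$
The quantity $U$ rises by at most $\gamma$. Hence
$$\Theta'-\Theta\le(2K^3+8K/\varepsilon)\gamma.\tag{7}$$

*A review.* Let $S$ be the reviewed set and $M=M(S)$. Let $h$ and $h'$ be the shares of cost passing through $S$ under the old and new technologies.

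The vector $v\circ(1-h)$ is the unique solution of $x=0$ on $S$ and $x=c+Px$ off $S$. These equations involve only unchanged rows, so
$$v'\circ(1-h')=v\circ(1-h).$$
Since $v'\le v$, it follows that $h'\le h$.

The new activities might make losses at the old prices. Before settling, we therefore reset prices to
$$w'=\min\bigl(w+2\varepsilon\,v'\circ\varphi,\ e^\varepsilon v'\bigr),\qquad\text{where }\varphi=(2h'-1)^+.$$

A price can change only in the set
$$J=\{i:h_i'>\tfrac12\}\cup\{i:w_i\ge e^\varepsilon v_i'\}.$$
The first part has at most $2M$ members. By (5), each member of the second part has $\ln(v_i/v_i')\ge\varepsilon/4$. Using (1), we obtain
$$M\le2K\gamma/\varepsilon,\qquad|J|\le2M+4\gamma/\varepsilon\le5K\gamma/\varepsilon.$$

Let $R=\{i:w_i'=e^\varepsilon v_i'\}$, which is a subset of $J$. It contains $S$, because $\varphi=1$ on $S$, $w\ge v'$, and $1+2\varepsilon\ge e^\varepsilon$. On $R$ we have $s_i'\ge(e^\varepsilon-1)c_i'\ge0$. Off $R$ the activity is unchanged, and
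$$s_i'\ge s_i+2\varepsilon\zeta_i,\qquad\text{where }\zeta=(I-P')(v'\circ\varphi).$$
So we may take $b=2\varepsilon(-\zeta)^+$.

Since $X'\zeta=\sum_i\varphi_i\ge0$, we have $X'(-\zeta)^+\le X'\zeta^+$. Apply inequality (10) of the Appendix to $2h'$ with $\theta=1$. Together with $h'\ge Q'h'$, it gives
$$\zeta^+\le2(I-P')(v'\circ h').$$
Hence $X'\zeta^+\le2\sum_ih_i'\le2M$, and $X'b\le4\varepsilon M$.

Finally, let $\underline P$ be $P$ with the rows of $S$ set to zero. Then $\underline d=d$ and $(I-\underline P)^{-1}(v\circ1_S)=v\circ h$. Since $Pv\le v$,
$$\beta\le\underline X(v\circ1_S)=M.$$

Lemma 4 now gives
$$\Psi'-\Psi\le K^2|J|+9K^3M\le20K^4\gamma/\varepsilon.$$
Because $\varphi\le h'\le h$, we also have $U'-U\le\gamma+2\varepsilon M\le5K\gamma$. With $K\ge4$, these bounds combine to
$$|J|+\Theta'-\Theta\le43K^4\gamma/\varepsilon.\tag{8}$$

### *4. Completion of the proof*

Only settled prices are posted, so (5) and Theorem 2 give the inequalities of Theorem 4. Every price change is due to a raise, a cut, or the resetting that follows a review.

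Recall that $\Theta$ starts at zero and stays non-negative. By Lemma 3, the number of price changes is at most the sum of the right sides of (6), (7) and (8) over all events. The right side of (7) is at most $43K^4\gamma/\varepsilon$. By (2), the total is at most
$$(43K^4+14K^3)V/\varepsilon\le50K^4V/\varepsilon.\qquad∎$$

The rule has a simple institutional reading. A department's standard margin is inversely proportional to its gross output. When reserves run low, the center names one profit level, and departments below it raise their prices until they reach it. The level is chosen so that the increases die out among customers who still have profits to spare.

No department is tempted by a large saving at the posted prices. Since $w\ge\pi$, each of its activities costs at least $\pi_i\ge e^{-2\varepsilon}w_i$.

> ³ A raise is a divisible sandpile, in the sense of Levine and Peres [9], with shortfalls of profit as the sand. The use of logarithmically many graded reserve levels goes back to the sparse tables of Itai, Konheim and Rodeh [7], where the underlying structure is a line. Here the levels must work in an arbitrary network that is itself changing.

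## 5. A Combined Method Without Central Calculation

The preceding rules need a center that can calculate $\pi$ and invert a technology matrix. Weitzman sought to avoid this. When every date is favorable, it can be avoided, and the bound on revisions can be given for each department separately.

Let the departments exchange non-binding *quotations* by successive approximations. Start from any productive technology, with activities $a_i(0)$ and cost vector $p(0)$. At date $t$, department $i$ quotes
$$p_i(t)=\min_a\bigl(c_a+P_a\,p(t-1)\bigr)$$
and notes a minimizing activity $a_i(t)$. By induction, $p(t)\le p(t-1)$. Also, at date $t$ and at all later dates, activity $a_i(t)$ costs at most $p_i(t)$ at the prices $p(t)$. If the data stop changing, $p(t)$ converges to $\pi$ by Theorem 5 of [11].

Suppose a number $B>0$ is known such that $\ln(p_i(0)/p_i(t))\le B$ for all $i$ and $t$. Put
$$N=\lceil1+2nB/\varepsilon\rceil,\qquad\kappa=8(\ln N)/\varepsilon.$$

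A *drawing* is held at date 0, and again whenever some department's quotation has fallen by a factor greater than $e^{\varepsilon/2}$ since the last drawing. A department can trigger at most $2B/\varepsilon$ drawings, so there are at most $N$ in all. Let their dates be $t_0=0,t_1,\dots$.

At drawing $r$, an independent exponential variable $E_r$ of mean one is drawn and clipped to the interval $[N^{-2},2\ln N]$. Call the result $\bar E_r$. The public *surcharge* is
$$\sigma_r=(N^2\bar E_r)^{1/\kappa},\qquad\text{so that}\quad1\le\sigma_r\le e^{\varepsilon/2}.$$

At date 0 every department posts $\sigma_0p_i(0)$. At a later drawing, department $i$ acts only if $\sigma_rp_i(t_r)$ is below its posted price. It then posts that number and adopts $a_i(t_r)$.⁴

**Theorem 5.** *Suppose that all dates are favorable, that the environment does not depend on the drawings, and that $B$ is as above. Then at every date the posted prices cover costs, the technology is productive, and $v\le w\le e^\varepsilon p(t)$. The expected number of revisions by department $i$ through date $T$ is at most*
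$$2+\ln N+\frac{8\ln N}\varepsilon\,\ln\frac{p_i(0)}{p_i(T)}.$$

*Proof.* We have $w=\min_r\sigma_rp(t_r)$, the minimum being over the drawings held so far. Suppose department $i$ last acted at drawing $r$. Since $w\le\sigma_rp(t_r)$ and $\sigma_r\ge1$, its activity costs at most $\sigma_rp_i(t_r)=w_i$ at the prices $w$. Thus (4) holds and (A) applies. The most recent drawing gives $w\le e^{\varepsilon/2}e^{\varepsilon/2}p(t)$.

The quotations and the dates $t_r$ do not depend on the variables $E_r$. Put $q_r=p_i(t_r)^{-\kappa}$. Without clipping, department $i$ would act at drawing $r$ exactly when $E_r/q_r$ is the smallest such ratio so far. This event has probability $q_r/(q_0+\dots+q_r)$. The sum of these probabilities over $r\ge1$ is at most
$$\ln\frac{\sum_rq_r}{q_0}\le\ln N+\kappa\ln\frac{p_i(0)}{p_i(T)}.$$
Some variable is clipped with probability at most $2/N$, and there are at most $N$ drawings. Clipping therefore adds at most 2 to the expectation. ∎

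Weitzman objected that successive approximations takes its decisions too hastily. Here the quotations may change at every round, while actual techniques and posted prices change seldom. The center does no calculation beyond drawing a number. The number must be a common one for the proof to work, since that is what lets each department rely on its suppliers' prices.

> ⁴ Following a randomly perturbed leader in order to switch rarely is an idea of Kalai and Vempala [8]. Combining several plans by taking the best one at each state is the policy switching of Chang, Givan and Chong [3]. Theorem 5 joins the two through a shared perturbation.

## 6. Some Extensions

A finite discounted Markov decision process with positive costs is a production system. States are commodities, and $P_a$ is the discounted transition vector. Theorem 2 therefore maintains a stationary policy that is within the factor $e^\varepsilon$ of optimal from every state, with $O(V\log n/\varepsilon)$ changes of action. The discount factor does not enter the bound.

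Spatial problems are also covered. Suppose that arcs of positive length are inserted in a directed network, and that every node's distance to a fixed destination stays in $[1,D]$. Then $V\le n\ln D$. A tree of $e^\varepsilon$-shortest routes can thus be maintained with $O(n\log n\log D/\varepsilon)$ changes of arc, however many arcs arrive.

If a single productive technology is held fixed and only prices are revised, no reviews occur. Then (6) and (7) bound the number of price changes by $O(\log^3n/\varepsilon)$ times the total variation of $\sum_i|\Delta\ln v_i|$ type, that is, the sum over dates and commodities of the absolute changes in $\ln v_i$.

Some limits should be stated. We have counted revisions, and have not bounded the arithmetic or the messages needed to decide on them. The order of the bound for techniques is exact, but we do not know the best power of $\log n$ for prices. The decentralized method covers only favorable dates, and its guarantee is relative to the current quotations. Finally, everything rests on (A) and (B). With joint production or inelastically supplied resources there need be no technology that is best for all demands, and our arguments do not apply.

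## Appendix

### A Bound on the Effect of Equal Profits

Let $(c,P)$ be productive, with $v$, $Q$ and $X$ as in the text. For any vector $f$ we have $v\circ(I-Q)f=(I-P)(v\circ f)$. Since $X(I-P)=d$,
$$\sum_kX_kv_k\,[(I-Q)f]_k=\sum_if_i.\tag{9}$$

Next, let $u$ be any vector, let $\theta\ge0$, and put $\varphi=(u-\theta)^+$. The rows of $Q$ sum to at most one, so $Q\varphi\ge Qu-\theta$. Also $Q\varphi\ge0$. Therefore
$$[(I-Q)\varphi]_k\le\begin{cases}[(I-Q)u]_k&\text{if }u_k>\theta,\\[2pt]0&\text{otherwise.}\end{cases}\tag{10}$$

*Proof of Lemma 2.* Put $u_i=v_i^{-1}\sum_kG_{ik}/X_k$. Then $[(I-Q)u]_k=1/(X_kv_k)$. By (9) and (10), for every $\theta\ge0$,
$$f(\theta):=\sum_i(u_i-\theta)^+\le\#\{k:u_k>\theta\}.$$
The function $f$ is continuous and piecewise linear, and the right side equals $-f'(\theta)$ except at finitely many points. Since $f(0)\le n$, it follows that $f(\theta)\le ne^{-\theta}$.

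If $u_i\ge1$, take $\theta=u_i-1$. Then $1\le f(\theta)\le ne^{1-u_i}$, so $u_i\le1+\ln n$. ∎

## References

1. Awerbuch, B., "Complexity of Network Synchronization," *Journal of the ACM*, v. 32, 1985, 804–23.
2. Blanchard, O. J., "Price Asynchronization and Price Level Inertia," in R. Dornbusch and M. H. Simonsen (eds.), *Inflation, Debt, and Indexation*, M.I.T. Press, 1983.
3. Chang, H. S., Givan, R. and Chong, E. K. P., "Parallel Rollout for Online Solution of Partially Observable Markov Decision Processes," *Discrete Event Dynamic Systems*, v. 14, 2004, 309–41.
4. Cui, B., Li, H., Miao, X. and Wang, H., "Partially Dynamic Single-Source Shortest Paths in Almost-Linear Time," arXiv:2610.07468, 2026.
5. Ferrari, A. and Ghassibe, M., "A Disaggregated Economy with Optimal Pricing Decisions," working paper.
6. Howard, R. A., *Dynamic Programming and Markov Processes*, M.I.T. Press, 1960.
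7. Itai, A., Konheim, A. G. and Rodeh, M., "A Sparse Table Implementation of Priority Queues," *Proceedings of ICALP*, 1981, 417–31.
8. Kalai, A. and Vempala, S., "Efficient Algorithms for Online Decision Problems," *Journal of Computer and System Sciences*, v. 71, 2005, 291–307.
9. Levine, L. and Peres, Y., "Laplacian Growth, Sandpiles and Scaling Limits," arXiv:1611.00411, 2016.
10. Musavi, N., Puthumanaillam, G., Hernandez, R., Schafer, W. and Ornik, M., "When Should a Robot Replan? Regret-Guided Update Scheduling in Time-Varying MDPs," arXiv:2606.16972, 2026.
11. Weitzman, M., "On Choosing an Optimal Technology," *Management Science*, v. 13, no. 5, January 1967.
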